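\documentclass[oneside,a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\begin{document}

\title[$U$-max-statistics of growing degree]{$U$-max-Statistics of Growing Degree and Limit Theorems for Perimeters and Areas of Random Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koroleva and Nikitin proved a Weibull limit theorem for the largest perimeter of a convex $m$-gon with vertices among $n$ uniform random points of a circle, $m$ being fixed. We let $m$ depend on $n$. Their limit law, with their normalization, holds if and only if $mn^{-1/(m-1)}\to0$, so that it breaks down at $m\sim\log n/\log\log n$. We find the leading term of the error below this threshold, and the limit law in the critical window.

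For $m\le(\log n)^\alpha$, $\alpha<5/3$, we prove a Weibull approximation with different parameters, which gives a Gumbel limit when $m\to\infty$. Its shape parameter is determined by the rate function of a directed first-passage percolation, and is equivalent to the classical value $(m-1)/2$ only when $m=o(\log n)$. For all $m\to\infty$ with $m=o(n)$ we obtain a law of large numbers. When $m\le n^{1/3}$, these results carry over to areas and to circumscribed polygons.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{$U$-statistics and $U$-max-statistics}

Let $X_1,\dots,X_n$ be i.i.d.\ random elements and let $h$ be a symmetric kernel of degree $m$. The average of $h(X_{i_1},\dots,X_{i_m})$ over all $i_1<\dots<i_m$ is a $U$-statistic \cite{Hoe}. Lao and Mayer \cite{LM} replaced the average by the maximum and called the result a \emph{$U$-max-statistic}. Its distribution is usually studied by showing that the number of $m$-tuples on which $h$ exceeds a high level is approximately Poisson \cite{BHJ}, \cite{SB}.

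\subsection{Polygons with a fixed number of vertices}

Let $U_1,\dots,U_n$ be independent uniform points on the unit circle. For $3\le m\le n$ denote by $\mathcal P_n^m$ the largest perimeter of a convex $m$-gon with vertices among them. Its deficit with respect to the regular $m$-gon, and the normalized deficit, are
$$
D=2m\sin\frac\pi m-\mathcal P_n^m,\qquad
W=\frac{n^mD^{\frac{m-1}2}}{m^{3/2}\left(\pi\sin\frac\pi m\right)^{\frac{m-1}2}\Gamma\left(\frac{m+1}2\right)} .
$$
In this notation the main theorem of Koroleva and Nikitin reads as follows. The case $m=3$ is due to Lao and Mayer \cite{LM}.

\begin{known}[{\cite[Theorem 1]{KN}}]\label{thA}
For fixed $m\ge3$ and $t>0$,
$$P\{W>t\}=e^{-t}+O\bigl(n^{-\frac1{m-1}}\bigr),\qquad n\to\infty .$$
\end{known}

The same paper treats areas and circumscribed polygons. Later work covers generalized perimeters \cite{S1} and points with beta distributions \cite{S2}. The most general result on the circle is that of Nikitin and Simarova \cite{NS}. It gives a Weibull limit, with the same bound on the rate, for smooth rotation invariant kernels with nondegenerate maxima and for a wide class of densities.

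In all these results $m$ is fixed and the rate is only bounded from above. Koroleva and Nikitin let $m\to\infty$ in their limit constants, but only after the passage $n\to\infty$. Growing degree has been studied in a different geometric problem, the maximal degree of a random geometric graph, where Gumbel limits also arise \cite{Ots}.

\subsection{Polygons with a growing number of vertices}

In this paper $m=m(n)$ and $n\to\infty$. We prove the following.

\smallskip
1. The variable $W$ has the limit law of Theorem \ref{thA} if and only if
$$\delta:=m\,n^{-\frac1{m-1}}\to0 .$$
The error is then of exact order $\delta$, and we compute its leading term. To our knowledge this is new even for triangles. We also find the limit when $\delta\to\delta_0\in(0,\infty)$ (Theorem \ref{th1}).

2. Uniformly in $3\le m\le(\log n)^\alpha$, where $\alpha<5/3$, the law of $D$ is close to a Weibull law with suitably changed parameters (Theorem \ref{th2}). The shape parameter undergoes a second transition when $m$ is of order $\log n$ (Theorem \ref{th5}).

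3. A law of large numbers for $D$ holds whenever $m\to\infty$ and $m=o(n)$. If also $m/\log n\to\infty$, then $n^2D$ tends in probability to a constant which does not depend on the sequence $m(n)$ (Theorem \ref{th3}).

4. For $m\le n^{1/3}$ the same statements hold for the other three functionals of \cite{KN} (Theorem \ref{th4}).

\smallskip
Unless $\delta\to0$, nearly regular polygons occur in clusters, and Poisson approximation of their number is no longer adequate. For Theorem \ref{th1} we use instead an exact formula for the law of the best polygon. For Theorems \ref{th2} and \ref{th3} we cut the circle into $m$ equal arcs and stack them. A polygon then becomes a closed path in the first-passage percolation model of Comets, Fukushima, Nakajima and Yoshida \cite{CFNY}.

Below, $C$ and $c$ are positive absolute constants which may change from line to line, $|\cdot|$ is the Euclidean norm, and $b_j=\pi^{j/2}/\Gamma(j/2+1)$ is the volume of the unit ball in $\mathbb R^j$.

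\section{Inscribed polygon: the range of the classical law}

Put
$$
c_m=\frac{\sqrt2}{\pi}\,\frac{\Gamma\left(\frac{m+1}2\right)}{\Gamma\left(\frac{m+2}2\right)}
\left(m^{3/2}\,\Gamma\left(\tfrac{m+1}2\right)\right)^{\frac1{m-1}},\qquad
c_\infty=\lim_{m\to\infty}c_m=\frac{\sqrt2}{\pi\sqrt e}.
$$

\begin{theorem}\label{th1}
Let $n\to\infty$, $3\le m=m(n)\le n$ and $\delta=mn^{-1/(m-1)}$.

{\rm(a)} If $\delta\to0$, then uniformly in $t\ge0$
$$P\{W>t\}=e^{-t}\left(1+c_m\delta\,t^{\frac m{m-1}}\right)+O\left(\delta^2\log^2\frac1\delta\right).$$

{\rm(b)} If $\delta\to\delta_0\in(0,\infty)$, then $P\{W>t\}\to\exp\{-te^{-c_\infty\delta_0}\}$ for each $t>0$.

{\rm(c)} If $\delta\to\infty$, then $W\to\infty$ in probability.

\noindent In particular, $W$ converges to the standard exponential law if and only if $\delta\to0$.
\end{theorem}

\begin{rem}
Part (a) shows that the rate in Theorem \ref{thA} is exact for every $m$ and $t$. One has $\delta\to0$ if $m\le\log n/\log\log n$, and $\delta\to\infty$ if $m\ge(1+\varepsilon)\log n/\log\log n$ for a fixed $\varepsilon>0$.
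\end{rem}

We measure arcs in units in which the circle has length $n$, and put $L=n/m$. The vertices of an $m$-gon divide the circle into arcs of lengths $L+\xi_1,\dots,L+\xi_m$, where $\sum\xi_k=0$. The deficit of its perimeter equals $A\sum\varphi(\xi_k)$, where $A=\pi^2n^{-2}\sin\frac\pi m$ and
$$
A\varphi(v)=2\sin\frac\pi m+\frac{2\pi v}n\cos\frac\pi m-2\sin\left(\frac\pi m+\frac{\pi v}n\right),\qquad -L\le v\le n-L .
$$
We call $|\xi|^2=\sum\xi_k^2$ the \emph{energy} of the polygon. Taking minima over all $m$-gons of the sample, set
$$Q=\min|\xi|^2,\qquad Q^*=\min\sum\varphi(\xi_k)=D/A .$$
The energy is a piecewise quadratic, nowhere locally constant function of each vertex. Hence different polygons almost surely have different energies.

\begin{lemma}\label{L21}
We have $\varphi(v)\ge\frac23v^2$ and $|\varphi(v)-v^2|\le|v|^3/L$. Moreover,
\begin{equation}\label{phi}
\varphi(v)\ge v^2\Bigl(1-\frac{|v|}{3L}\Bigr)\ \text{ for }v\le0,\qquad \varphi(v)\ge v^2\ \text{ for }0\le v\le n-2L .
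\end{equation}
If $\min(Q,Q^*)\le\rho^2$ and $\rho=o(L)$, then $Q^*=Q\,(1+O(\rho/L))$.
\end{lemma}

\begin{proof}
We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(v)=2\sin(\frac\pi m+\frac{\pi v}n)/\sin\frac\pi m$. The function $\varphi''$ is concave, vanishes at $-L$ and $n-L$, and equals $2$ at $0$ and $n-2L$. Bounding it below by its chords and integrating twice gives \eqref{phi} and $\varphi(v)\ge\frac23v^2$. Since $\sin\frac\pi m\ge\frac2m$, we have $|\varphi''(v)-2|\le\pi|v|/L$, which gives the second inequality. Under the last assumption these two inequalities show that both minimizers have $|\xi|=O(\rho)$, and the last claim follows.
\end{proof}

Define $r(t)$ by $n\,m^{-3/2}b_{m-1}r(t)^{m-1}=t$. Then $\{W>t\}=\{Q^*>r(t)^2\}$, and by Stirling's formula
\begin{equation}\label{rt}
r(t)=\frac{\sigma_m\delta}{\sqrt m}\,t^{\frac1{m-1}},\qquad
\sigma_m=\frac1{\sqrt m}\left(\frac{m^{3/2}}{b_{m-1}}\right)^{\frac1{m-1}}=\frac{1+O(m^{-1}\log m)}{\sqrt{2\pi e}} .
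\end{equation}
Put $S(t)=P\{Q>r(t)^2\}$ and $\nu=n!/((n-m)!\,n^m)$, so that
$$1-m^2/n\le\nu\le e^{-m(m-1)/(2n)}.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $\tilde g$ be its projection on the hyperplane $\sum g_k=0$. The \emph{planted polygon} of level $t$ has a uniform first vertex and $\xi=r(t)\tilde g/|\tilde g|$. We add to it $n-m$ independent uniform \emph{free} points. Let $p(t)$ be the probability that the planted polygon has the least energy among all $m$-gons on these $n$ points. Finally, with indices modulo $m$, let
\begin{equation}\label{Y}
Y_t=\sum_{k=1}^m|\xi_k-\xi_{k+1}|=\frac{r(t)}{|\tilde g|}\sum_{k=1}^m|g_k-g_{k+1}|\le2\sqrt m\,r(t).
\end{equation}
The proof of Theorem \ref{th1} rests on the following lemma.

\begin{lemma}\label{L22}
If $r(t)\le L/10$, then
\begin{equation}\label{plant}
1-S(t)=\nu\int_0^tp(s)\,ds,\qquad p(t)\le E\,(1-Y_t/n)^{n-m}.
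\end{equation}
If $m\le\sqrt n$ and $r(t)$ is less than a small absolute constant, then
\begin{equation}\label{ode}
\bigl|p(t)-S(t)\,Ee^{-Y_t}\bigr|\le C\bigl(r(t)^2+m^2/n\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For the polygon on $U_1,\dots,U_m$, the vector $(\xi_1,\dots,\xi_{m-1})$ has constant density $(m-1)!/n^{m-1}$ on a simplex. For $r<L$ the set $\{|\xi|\le r\}$ lies in this simplex and has volume $b_{m-1}r^{m-1}/\sqrt m$. Hence $\binom nmP\{|\xi|\le r(t)\}=\nu t$, and given $|\xi|=r(s)$ the polygon is the planted one of level $s$. Exactly one polygon has the least energy, so the identity in \eqref{plant} follows.

Write $r=r(t)$ and condition on the planted polygon. Consider the vertex between its $k$-th and $(k+1)$-th arcs. Moving this vertex between its two neighbors lowers the energy exactly when it comes closer to their midpoint. Such positions form an arc $I_k$ of length $|\xi_k-\xi_{k+1}|$, and the arcs $I_k$ are disjoint. Let $B_1$ be the event that no free point lies in $I=\bigcup I_k$. It has probability $(1-Y_t/n)^{n-m}$ and is necessary for optimality. This proves \eqref{plant}.

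Now assume the conditions of \eqref{ode}. Then $Y_t\le m$, so $P(B_1)=e^{-Y_t}+O(m^2/n)$. Let $B_2$ be the event that the free points alone form no polygon of energy at most $r^2$. It is also necessary for optimality. In a sample of size $n$, the best polygon uses one of $m$ prescribed points with probability at most $m^2/n$. Therefore $|P(B_2)-S(t)|\le m^2/n$.

To condition on $B_1$, resample uniformly outside $I$ each free point that fell in $I$. The best free polygon before resampling has a vertex in $I$ with probability at most $mY_t/n$, by rotation invariance. The best one after resampling has a resampled vertex with probability at most $mY_t/n$, because the final positions are independent of which points were resampled. If neither happens, the least energy is unchanged. Thus
$$P(B_1\cap B_2)=S(t)e^{-Y_t}+O(m^2/n).$$

Suppose that $B_1\cap B_2$ occurs but the planted polygon is not optimal. Then a better polygon shares a vertex with it. Number the vertices of both polygons starting from this one. In each, the arc from vertex $0$ to vertex $k$ differs from $kL$ by at most $\sqrt m\,r<L/2$, so all common vertices receive equal numbers. The better polygon is therefore obtained by replacing some runs of consecutive vertices by free points, and at least one of these replacements lowers the energy by itself. On $B_1$ such a run has length $j\ge2$.

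Fix a run of $j$ vertices, $2\le j\le m-1$, and let $R$ be the norm of the $j+1$ coordinates of $\xi$ which it affects. The positions of $j$ new vertices that lower the energy form a set of volume at most $b_jR^j$. The expected number of $j$-tuples of free points in this set is at most its volume. The direction and length of $\tilde g$ are independent, and its covariance matrix is at most the identity. Hence
$$ER^j\le\frac{r^j(Cj)^{j/2}}{E|\tilde g|^j}\le\frac{r^j(Cj)^{j/2}}{(m-1)^{j/2}} .$$
Since $b_j\le(C/j)^{j/2}$, all runs together contribute at most $m\sum_{j\ge2}(Cr/\sqrt m)^j\le Cr^2$. This proves \eqref{ode}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
In cases (a) and (b) we have $m=O(\log n)$.

(a) Since $E|g_1-g_2|=2/\sqrt\pi$ and $E|\tilde g|=\sqrt2\,\Gamma(\frac m2)/\Gamma(\frac{m-1}2)$, the independence of direction and length gives
$$
EY_t=m\,r(t)\sqrt{\frac2\pi}\,\frac{\Gamma(\frac{m-1}2)}{\Gamma(\frac m2)},\qquad \int_0^tEY_s\,ds=c_m\delta\,t^{\frac m{m-1}} .
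$$
Let $X=2\log(1/\delta)$ and $t\le2X$. Then $r(t)^2+Y_t^2\le C\delta^2X$ and $m^2/n\le\delta^2$. By Lemma \ref{L22}, for almost all such $t$,
$$S'(t)=-(1-EY_t)S(t)+O(\delta^2X),\qquad S(0)=1 .$$
As $EY_t\le1$ for large $n$, solving this linear equation gives
$$
S(t)=\exp\bigl\{-t+c_m\delta t^{\frac m{m-1}}\bigr\}+O(\delta^2X^2)=e^{-t}\bigl(1+c_m\delta t^{\frac m{m-1}}\bigr)+O(\delta^2X^2).
$$
For $t\le X$, Lemma \ref{L21} places $P\{W>t\}$ between $S(t(1+\varepsilon))$ and $S(t(1-\varepsilon))$, where $\varepsilon=O(m\,r(X)/L)=O(m^2/n)$. Since $|S'|\le1$, the claim follows for $t\le X$. For $t>X$ both $P\{W>t\}\le P\{W>X\}$ and the main term are $O(\delta^2X^2)$.

(b) Here $m\to\infty$, and $r(t)\to0$ uniformly on bounded intervals. By \eqref{rt}, \eqref{Y} and the law of large numbers, for each $t>0$,
$$Y_t\to\frac{\delta_0}{\sqrt{2\pi e}}\cdot\frac2{\sqrt\pi}=c_\infty\delta_0\quad\text{in probability.}$$
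Lemma \ref{L22} gives $S(t)=\exp\{-\int_0^tEe^{-Y_s}ds\}+o(1)\to\exp\{-te^{-c_\infty\delta_0}\}$. We pass from $S$ to $W$ as in (a).

(c) Fix $t>0$ and note that $m\ge\delta\to\infty$. It suffices to consider two cases.

Let first $m\le n^{3/5}$. Then $m\,r(t)/L=O(\delta m^{3/2}/n)=o(\delta)$. By Lemma \ref{L21}, $W\le t$ implies $Q\le r(t')^2$, where $t'=te^{o(\delta)}$ and $r(t')=o(L)$. Fix $\varepsilon>0$. Chernoff's bound, applied to disjoint pairs of coordinates and to $|g|^2$, shows that $\sum|g_k-g_{k+1}|\ge m/4$ and $|\tilde g|\le2\sqrt m$ with probability at least $1-2e^{-cm}$. On this event $Y_s\ge c\delta$ for all $s\ge\varepsilon$, if $n$ is large. By \eqref{plant},
$$P\{W\le t\}\le\varepsilon+t'\bigl(2e^{-cm}+e^{-c\delta/2}\bigr)=\varepsilon+o(1).$$

Now let $m>n^{3/5}$, and put $\theta=\pi e$. By \eqref{rt}, $\theta r(t)^2\le m/2+C\log m$. A polygon with $\sum\varphi(\xi_k)\le r(t)^2$ has all $\xi_k=O(\sqrt n)$, so $\xi_k\le n-2L$. Bounding the expected number of such polygons, we get
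$$P\{W\le t\}\le\frac{n\nu}m\,e^{\theta r(t)^2}\left(\int_{-L}^{n-2L}e^{-\theta\varphi(v)}dv\right)^{m-1}.$$
If $v<0$ and $\varphi(v)\le s$, then Lemma \ref{L21} gives $|v|\le\sqrt s+v^2/(3L)\le\sqrt s+s/(2L)$. So the part of $\{\varphi\le s\}$ in $[-L,n-2L]$ has length at most $2\sqrt s+s/(2L)$. The integral is therefore at most
$$\sqrt{\frac\pi\theta}+\frac1{2L\theta}\le e^{-1/2}\Bigl(1+\frac1{10L}\Bigr).$$
Hence $P\{W\le t\}\le n^C\exp\{-\frac25m(m-1)/n\}\to0$.

The last assertion of the theorem follows by passing to subsequences.
\end{proof}

\section{Inscribed polygon: beyond the threshold}

\subsection{Limit distribution of the perimeter}

Let $\Pi_0,\Pi_1,\dots$ be independent Poisson processes of unit intensity on $\mathbb R$, called \emph{layers}. A \emph{path} of $\ell$ steps from $y_0\in\mathbb R$ is a sequence $y_k\in\Pi_k$, $1\le k\le\ell$. Its \emph{energy} is $\sum_{k=1}^\ell(y_k-y_{k-1})^2$. Let $T_\ell$ be the least energy of such a path from $0$. This is the passage time of \cite{CFNY}, in dimension one and with quadratic cost.

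Put $a_\ell(q)=-\log P\{T_\ell\le q\}$. Continuing an optimal path optimally from its endpoint, we see that $T_{\ell+\ell'}$ is at most $T_\ell$ plus an independent copy of $T_{\ell'}$. Thus
\begin{equation}\label{sub}
a_{\ell+\ell'}(q+q')\le a_\ell(q)+a_{\ell'}(q'),
\end{equation}
and the following limits exist and equal the corresponding infima:
$$\mu=\lim_{\ell\to\infty}\frac{ET_\ell}\ell,\qquad J(x)=\lim_{\ell\to\infty}\frac{a_\ell(\ell x)}\ell,\quad x>0 .$$
Lemmas \ref{L31} and \ref{L35} show that $J$ is convex and continuously differentiable, and decreases strictly from $\infty$ to $0$ on $(0,\mu]$. We can therefore define $x_{n,m}\in(0,\mu)$ and $\beta_{n,m}>0$ by
\begin{equation}\label{par}
J(x_{n,m})=\frac{\log n}{m-1},\qquad \beta_{n,m}=-(m-1)\,x_{n,m}\,J'(x_{n,m}).
\end{equation}
Let $d_{n,m}$ be the quantile of $D$ of order $1-1/e$.

\begin{theorem}\label{th2}
Fix $0<\alpha<5/3$. Then
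$$\lim_{n\to\infty}\ \max_{3\le m\le(\log n)^\alpha}\ \sup_{t>0}\ \left|P\{D>t\,d_{n,m}\}-\exp\{-t^{\beta_{n,m}}\}\right|=0 .$$
If $m\to\infty$ within this range, then $\beta_{n,m}\to\infty$, $d_{n,m}\sim\pi^3x_{n,m}n^{-2}$, and for each real $y$
$$P\left\{\frac{\beta_{n,m}}{d_{n,m}}\Bigl(\mathcal P_n^m-2m\sin\frac\pi m+d_{n,m}\Bigr)\le y\right\}\to\exp\{-e^{-y}\}.$$
\end{theorem}

The definition of $J$ determines small probabilities only up to a factor $e^{o(m)}$, whereas Theorem \ref{th2} requires their ratios up to $1+o(1)$. We first reduce the factor to $e^{O(\log^2m)}$, and then obtain the ratios from convexity with respect to the intensity.

We use two standard facts on Poisson processes \cite{LP}. The first is Mecke's formula: $E\sum_{y\in\Pi}F(y,\Pi)=\int EF(y,\Pi\cup\{y\})\,dy$ for $F\ge0$ and unit intensity. The second is Harris' inequality: decreasing events are positively correlated. We also use three elementary operations.

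\emph{Scaling.} Changing the intensity from $1$ to $\rho$ is equivalent to dividing all coordinates by $\rho$.

\emph{Thinning.} Suppose an event asserts the existence of $\ell$ points in a prescribed set of positions. Multiplying the intensity by $\rho\ge1$ multiplies its probability by at most $\rho^\ell$. To see this, retain each point with probability $1/\rho$.

\emph{Shear.} Translating each $\Pi_j$ by $-z\min(j,k)/k$ preserves the law of the layers. It changes the energy of a path from $0$ with $y_k=v$ by
\begin{equation}\label{shear}
\bigl((v-z)^2-v^2\bigr)/k .
\end{equation}
Shear invariance is a familiar tool for the randomly forced Burgers equation \cite{BCK}.

Let $T_\ell^\circ$ be the minimum of $\sum_{k=1}^\ell(y_k-y_{k-1})^2$ subject to $y_0=y_\ell=0$ and $y_k\in\Pi_k$ for $0<k<\ell$. Concentration bounds for general jump costs are given in \cite{CFNY}, \cite{Nak}. The bound (iii) below has a short direct proof.

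\begin{lemma}\label{L31}
{\rm(i)} $J$ is finite, convex and nonincreasing, $a_\ell(q)\ge\ell J(q/\ell)$, and
\begin{equation}\label{thin}
a_\ell(q)\le a_\ell(\lambda q)+\tfrac\ell2\log\lambda,\qquad\lambda\ge1 .
\end{equation}

{\rm(ii)} $J(x)\ge-\frac12\log(2\pi ex)$, and the difference tends to $0$ as $x\to0$.

{\rm(iii)} For $T=T_\ell$ or $T=T_\ell^\circ$, and $s>0$, we have $P\{T\le ET-s\}\le e^{-s^2/(12\ell)}$.

{\rm(iv)} $\frac1{2\pi e}\le\mu\le\frac12$, $J=0$ on $[\mu,\infty)$, and $J(x)\ge(\mu-x)^2/12$ on $(0,\mu)$.
\end{lemma}

\begin{proof}
(i) This follows from \eqref{sub}, monotonicity, scaling and thinning.

(ii) The expected number of paths from $0$ of energy at most $q$ is $b_\ell q^{\ell/2}$. These paths stay in $[-\sqrt{\ell q},\sqrt{\ell q}]$. Considering the case where each layer has exactly one point there, we get the lower bound in
$$b_\ell q^{\ell/2}e^{-2\ell\sqrt{\ell q}}\le P\{T_\ell\le q\}\le b_\ell q^{\ell/2}.$$
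Since $\ell b_\ell^{2/\ell}\to2\pi e$, the upper bound gives the first claim. For the second, use $J(x)\le a_\ell(\ell x)/\ell$, and let first $x\to0$ and then $\ell\to\infty$.

(iii) Let $T^{(k)}$ be the minimum obtained when the constraint $y_k\in\Pi_k$ is dropped. It does not depend on $\Pi_k$. In its minimizer, $y_k$ is the midpoint of $y_{k-1}$ and $y_{k+1}$, or equals $y_{k-1}$ if $k=\ell$. Moving $y_k$ to the nearest point of $\Pi_k$ shows that $0\le T-T^{(k)}\le2\zeta^2$, where $\zeta$ is exponential with mean $1/2$ and independent of the other layers.

Let $\mathcal F_k=\sigma(\Pi_1,\dots,\Pi_k)$. The $k$-th martingale difference of $T$ is $Z-E(Z\mid\mathcal F_{k-1})$, where
$$Z=E(T-T^{(k)}\mid\mathcal F_k)\ge0,\qquad E(Z^2\mid\mathcal F_{k-1})\le4E\zeta^4=6 .$$
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain $Ee^{-\theta(T-ET)}\le e^{3\ell\theta^2}$ for $\theta>0$. Take $\theta=s/(6\ell)$.

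(iv) We have $\mu\le ET_1=1/2$. For $x>\mu$, Markov's inequality gives $J(x)=0$. By (ii), $\mu\ge1/(2\pi e)$, and $J(\mu)=0$ by continuity. The last bound follows from (iii) and $ET_\ell\ge\mu\ell$.
\end{proof}

The next proof adapts Alexander's convex hull method \cite{Alex}.

\begin{lemma}\label{L32}
For all $\ell\ge1$ and $q>0$ we have $a_\ell(q)\le\ell J(q/\ell)+C\log^2(2\ell)$.
\end{lemma}

\begin{proof}
Let $\hat a_\ell$ be the greatest convex minorant of $a_\ell$ on $(0,\infty)$. We first show that
\begin{equation}\label{hull}
\hat a_\ell(q)\le\ell J(q/\ell)+C\log(2\ell).
\end{equation}
Put $\eta=\sqrt q/\ell$. Cut a path from $0$ with $N\ell$ steps and energy at most $Nq$ into $N$ blocks of $\ell$ steps, with energies $E_1,\dots,E_N$. Its \emph{skeleton} consists of the integers $r_j=\lfloor\sqrt{E_j}/\eta\rfloor+1$ and the points $z_j=\eta\lfloor y_{j\ell}/\eta\rfloor$. By the Cauchy--Schwarz inequality,
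$$\sum_jr_j\le N(\ell+1),\qquad|z_j-z_{j-1}|\le\eta(\sqrt\ell\,r_j+1).$$
By the inequality of means, the number of skeletons is at most
\begin{equation}\label{count}
\binom{N(\ell+1)}N\bigl(2\sqrt\ell(\ell+1)+3\bigr)^N\le(2\ell)^{CN}.
\end{equation}

Started from $z_{j-1}$, the $j$-th block has energy at most $q_j=\eta^2(r_j+1)^2$. Different blocks use different layers, so a given skeleton occurs with probability at most $\exp\{-\sum a_\ell(q_j)\}$. For any skeleton that can occur,
$$\sum q_j\le\sum(\sqrt{E_j}+2\eta)^2\le Nq(1+2/\ell)^2 .$$
By \eqref{thin}, monotonicity and Jensen's inequality, $\sum a_\ell(q_j)\ge N(\hat a_\ell(q)-2)$. Hence $a_{N\ell}(Nq)\ge N(\hat a_\ell(q)-C\log(2\ell))$. Letting $N\to\infty$ gives \eqref{hull}.

Put $\Delta_\ell=\sup_{q>0}(a_\ell(q)-\ell J(q/\ell))$. Since $a_1(q)=-\log(1-e^{-2\sqrt q})$, Lemma \ref{L31}(ii) and $J\ge0$ give $\Delta_1<\infty$. By \eqref{sub}, $\Delta_{\ell+1}\le\Delta_\ell+\Delta_1$.

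In one dimension the convex minorant is an infimum over two-point mixtures. So for each $q$ there are $q',q''>0$ and $p\in[\frac12,1]$ with
$$pq'+(1-p)q''=q,\qquad p\,a_\ell(q')+(1-p)a_\ell(q'')\le\hat a_\ell(q)+1 .$$
Now $2q-q'=(2p-1)q'+2(1-p)q''$ is a convex combination of $q'$ and $q''$. Therefore
\begin{align*}
a_{2\ell}(2q)&\le a_\ell(q')+\ell J\bigl((2q-q')/\ell\bigr)+\Delta_\ell\\
&\le2p\,a_\ell(q')+2(1-p)a_\ell(q'')+\Delta_\ell\le2\ell J(q/\ell)+C\log(2\ell)+\Delta_\ell .
\end{align*}
Thus $\Delta_{2\ell}\le\Delta_\ell+C\log(2\ell)$. The lemma follows by induction on the number of binary digits of $\ell$.
\end{proof}

A \emph{loop} is a sequence $y_k\in\Pi_k$, $0\le k<m$, completed by $y_m=y_0$. Its \emph{base} is $y_0$, its \emph{width} is $\max_k|y_k-y_0|$, and its energy is $\sum_{k=1}^m(y_k-y_{k-1})^2$.

We call $\theta>0$ a \emph{slope at $x$} if $J(x')\ge J(x)-\theta(x'-x)$ for all $x'>0$. By \eqref{thin}, every slope satisfies $\theta x\le1/2$, and $J(x)\le\frac12\log(\mu/x)$ for $x\le\mu$.

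\begin{lemma}\label{L33}
Let $m\ge8$ and $m^{-3}\le x\le\mu$.

{\rm(i)} Let $\theta$ be a slope at $x$, $u>0$ and $w\ge0$. The probability that some loop based in $[0,1)$ has energy at most $umx$ and width at least $w$ does not exceed
$$m^C\exp\{-mJ(x)+\theta mx(u-1)-\theta w^2/m\}.$$

{\rm(ii)} The event $T_m^\circ\le mx$, and the event that some loop based in $[0,1)$ has energy at most $mx$, each have probability at least $\exp\{-mJ(x)-C\log^2m\}$.
\end{lemma}

\begin{proof}
(i) Since $J(x)+\theta x\le C\log m$, Lemma \ref{L31}(i) gives, for all real $s$,
$$P\{T_{m-1}\le s\}\le m^C\exp\{-mJ(x)+\theta(s-mx)\}.$$
The expected number of possible bases is $1$, and $\Pi_0$ is independent of the other layers. So it suffices to consider paths of $m-1$ steps from $0$. There are fewer than $2m$ choices of an index $k$ and a sign for which $\pm y_k\ge w$. For each choice, the shear with $z=\pm w$ lowers the energy by at least $w^2/m$, by \eqref{shear}. The probability in question is thus at most $2mP\{T_{m-1}\le umx-w^2/m\}$.

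(ii) Put $q=mx$, $\eta=\sqrt q/m\in[m^{-2},1]$ and $q'=(\sqrt q-4\eta)^2$. By \eqref{thin} and Lemma \ref{L32},
$$P\{T_{m-1}\le q'\}\ge P\{T_m\le q'\}\ge\exp\{-mJ(x)-C\log^2m\}=:\gamma .$$
A path of $m-1$ steps from $0$ of energy at most $q'$ ends within $m^{3/2}\eta$ of $0$. Hence there is a nonrandom $z$ such that, with probability at least $\gamma/(3m^{3/2})$, some such path ends within $\eta$ of $z$.

Apply the shear with this $z$ and $k=m-1$, and add a last step to $0$. The energy grows by at most $2\eta^2$, so
$$P\bigl\{\sqrt{T_m^\circ}\le\sqrt q-2\eta\bigr\}\ge\gamma/(3m^{3/2}).$$
Independently, $\Pi_0$ has a point in $[0,\eta)$ with probability at least $\eta/2$. Moving both ends of the path to this point produces a loop of energy at most $q$.
\end{proof}

From now on let $w=m^{3/5}$ and $h=w\log m$. For given $x$, let $G(u)$ be the probability that there is a loop with base in $[0,h\sqrt u)$, width less than $w\sqrt u$ and energy at most $umx$. Put $\psi=\log G$.

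The following lemma is the main step. The idea of deriving a ratio limit from a growth rate and a one-sided bound on second differences goes back to Kesten's work on self-avoiding walks \cite{Kes}.

\begin{lemma}\label{L34}
Fix $\varepsilon>0$ and let $m\to\infty$. Suppose that $m^{-3}\le x\le\mu$, that $\theta$ is a slope at $x$, and that $\beta:=\theta mx\ge m^{4/5+\varepsilon}$. Then, uniformly in such $x,\theta$ and in $|u-1|\le m^{-4/5}$,
$$\psi(1)=-mJ(x)+O(\log^2m),\qquad\psi'(u)=\beta+O(m^{4/5}\log^2m).$$
\end{lemma}

\begin{proof}
Lemma \ref{L33}(i), with no restriction on the width, gives
\begin{equation}\label{up}
\psi(u)\le-mJ(x)+\beta(u-1)+C\log m,\qquad\tfrac12\le u\le2 .
\end{equation}
Since $\theta w^2/m\ge m^\varepsilon$, it also shows that loops of width at least $w$ are negligible in Lemma \ref{L33}(ii). Hence $\psi(1)\ge-mJ(x)-C\log^2m$, and the first claim follows.

Let $B$ be the event defining $G(1)$. By scaling, $f(s)=\psi(e^{2s})$ is the logarithm of the probability of $B$ at intensity $e^s$. The event $B$ depends only on the points in $m$ intervals of total length $V=m(h+2w)$. Conditioning on their number, we find
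$$f(s)+Ve^s=\log\sum_{j\ge0}\gamma_je^{js},\qquad0\le\gamma_j\le V^j/j! .$$
The right-hand side is smooth and convex, so $f''(s)\ge-Ve^s$. Thinning gives $f'\le m$. Therefore
$$\psi''(u)=\frac{f''-2f'}{4u^2}\ge-Cmh,\qquad\tfrac12\le u\le2 .$$

It follows that
$$\chi(u)=\psi(u)-\psi(1)-\beta(u-1)+Cmh(u-1)^2$$
is convex, and $\chi(1)=0$. Recall that $mh=m^{8/5}\log m$. By \eqref{up} and the first claim, $\chi(u)\le C\log^2m$ for $|u-1|\le2m^{-4/5}$. Convexity gives $\chi(u)\ge-\chi(2-u)$, so $|\chi|\le C\log^2m$ on this interval. By convexity again, $|\chi'(u)|\le Cm^{4/5}\log^2m$ for $|u-1|\le m^{-4/5}$. This gives the second claim.
\end{proof}

\begin{lemma}\label{L35}
The function $J$ is continuously differentiable on $(0,\infty)$, and $-xJ'(x)\to1/2$ as $x\to0$. Moreover,
$$-xJ'(x)\ge c\min\bigl(1,\sqrt{J(x)}\bigr),\qquad0<x<\mu .$$
\end{lemma}

\begin{proof}
Fix $x\in(0,\mu]$. By Lemma \ref{L34}, $\psi'(1)/(mx)\to\theta$ for every slope $\theta$ at $x$. But $\psi$ does not depend on $\theta$, so there is at most one slope. At a corner of $J$ there would be infinitely many. Thus the convex function $J$ is differentiable, and hence continuously differentiable.

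By Lemma \ref{L31}(ii), the convex functions $\lambda\mapsto J(\lambda x)-J(x)$ tend to $-\frac12\log\lambda$ as $x\to0$. Their derivatives at $\lambda=1$ therefore tend to $-1/2$. Since $J'<0$ on $(0,\mu)$, it follows that $-xJ'(x)\ge c$ on $(0,\mu/2]$. On $[\mu/2,\mu)$, convexity and Lemma \ref{L31}(iv) give $-J'(x)\ge J(x)/(\mu-x)\ge\sqrt{J(x)/12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
It suffices to consider sequences $m=m(n)$ in the stated range along which $\delta\to\delta_0\in[0,\infty]$. Write $x=x_{n,m}$. We shall find $d$ such that $(D/d)^{\beta_{n,m}}$ converges to the standard exponential law, and check that $\beta_{n,m}\to\infty$ and $d\sim\pi^3xn^{-2}$ if $m\to\infty$. Then $(d_{n,m}/d)^{\beta_{n,m}}\to1$, and all assertions follow because the limit law is continuous.

\emph{Case $\delta_0<\infty$.} Here $\log n/(m-1)\to\infty$. By Lemmas \ref{L31}(ii) and \ref{L35},
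$$x\sim\frac{n^{-2/(m-1)}}{2\pi e},\qquad\beta_{n,m}\sim\frac{m-1}2 .$$
Take $d=A\,r(e^{c_\infty\delta_0})^2$. Then $(D/d)^{(m-1)/2}=We^{-c_\infty\delta_0}$, and the claims follow from Theorem \ref{th1} and \eqref{rt}.

\emph{Case $\delta_0=\infty$.} Now $m\to\infty$, and for large $n$
$$m^{1/\alpha-1}\le J(x)=\log(m/\delta)\le\log m .$$
The upper bound and Lemma \ref{L31}(ii) give $x\ge m^{-3}$. Put $\theta=-J'(x)$ and $\beta=\theta mx\sim\beta_{n,m}$. Since $1/\alpha-1>-2/5$, the lower bound and Lemma \ref{L35} give $\beta\ge m^{4/5+\varepsilon}$ for some $\varepsilon>0$. So Lemma \ref{L34} applies.

We have $mJ(x)=\log n+J(x)$, whence $\psi(1)=\log(h/L)+O(\log^2m)$. As $\log^2m/\beta=o(m^{-4/5})$, there is $u_0=1+O(\log^2m/\beta)$ with $G(u_0)=h/L$. Fix $y\in\mathbb R$ and put $u=u_0(1+y/\beta)$. By Lemma \ref{L34},
\begin{equation}\label{ratio}
G(u)=(1+o(1))\,e^y\,h/L .
\end{equation}

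We now return to the circle $\mathbb R/n\mathbb Z$. Replace the sample size by an independent Poisson variable $n'$ with mean $n$. The best polygon of the larger sample uses one of the $|n'-n|$ extra points with probability at most $mE|n'-n|/n\le m/\sqrt n$. So the law of $Q$ changes by $o(1)$ in total variation.

Lift the Poisson sample to an $n$-periodic set $\Pi\subset\mathbb R$, and take $\Pi-kL$, $0\le k<m$, as layers. Their restrictions to any interval of length $L$ are independent Poisson processes of unit intensity. Note that $umx\le m$ and $m=o(L)$. A loop $(y_k)$ of energy at most $m$ gives a polygon with vertices $y_k+kL$ and the same energy. Conversely, each polygon of energy at most $m$ comes from a loop based in $[0,L+m)$.

Such loops have width at most $m$, so Lemma \ref{L33}(i) applies to those based in any unit interval. The probability that one of them has energy at most $umx$ and width at least $w\sqrt u$ is therefore at most
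$$n\,m^C\exp\{-mJ(x)+O(\log^2m)-u\,m^\varepsilon\}=o(1).$$
Cover $[0,L+m)$ by intervals of length $h\sqrt u$ and apply Harris' inequality to the absence of the remaining, narrow loops. This gives the lower bound in
$$
(1-G(u))^{\left\lceil\frac{L+m}{h\sqrt u}\right\rceil}-o(1)\le P\{Q>umx\}\le(1-G(u))^{\left\lfloor\frac L{(h+2w)\sqrt u}\right\rfloor}.
$$
The upper bound follows from independence in disjoint subintervals of $[0,L)$ of length $(h+2w)\sqrt u$. Both exponents are equivalent to $L/h\to\infty$. By \eqref{ratio},
$$P\{Q>u_0mx(1+y/\beta)\}\to\exp\{-e^y\}.$$

By Lemma \ref{L21}, with probability tending to one, $Q^*/Q=1+O(\sqrt m/L)=1+o(1/\beta)$, since $\beta\le m$. Thus $d=Au_0mx\sim\pi^3xn^{-2}$ has the required properties.
\end{proof}

\subsection{Law of large numbers for the perimeter}

The first-order behavior of $D$ can be found in a much wider range.

\begin{theorem}\label{th3}
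If $m\to\infty$ and $m=o(n)$, then $n^2D/x_{n,m}\to\pi^3$ in probability. In particular, if $m/\log n\to\infty$ and $m=o(n)$, then
$$n^2\left(2m\sin\frac\pi m-\mathcal P_n^m\right)\to\pi^3\mu\quad\text{in probability.}$$
\end{theorem}

\begin{proof}
For $m=O(\log n)$ this follows from Theorem \ref{th2}. Passing to subsequences, we may assume that $m/\log n\to\infty$. Then $x_{n,m}\to\mu$, $L\to\infty$ and $Am\sim\pi^3n^{-2}$, so we must show that $Q^*/m\to\mu$.

We allow repeated vertices, and assign perimeter $0$ to the empty sample. Adding a vertex never decreases the perimeter, so this changes nothing for samples of size at least $m$. The deficit is monotone in the sample. With probability tending to one, the sample contains a Poisson sample of mean size $(1-\varepsilon)n$ and is contained in one of mean size $(1+\varepsilon)n$. Hence it suffices to treat a Poisson process of unit intensity on $\mathbb R/n\mathbb Z$, with $n$ real. Let $\Pi$ be its lift to $\mathbb R$. Fix a large $\ell$ and put $N=\lfloor m/\ell\rfloor$.

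\emph{Lower bound.} Fix $\varepsilon\in(0,\mu)$ and suppose that a polygon has $\sum\varphi(\xi_k)\le(\mu-\varepsilon)m$. Its energy is at most $3m/4\le N\ell$. Cut its first $N\ell$ arcs into blocks of $\ell$ arcs, with energies $E_j$, and put $r_j=\lfloor\sqrt{E_j}\rfloor+1$. Let $z_j$ be the integer part of the lifted position of vertex number $j\ell$, with $0\le z_0<n$. Then
$$\sum r_j\le N(\ell+1),\qquad|z_j-z_{j-1}-\ell L|\le\sqrt\ell\,r_j+1 .$$
As in \eqref{count}, there are at most $(n+1)(2\ell)^{CN}$ skeletons $(r_j,z_j)$.

Put $t_j=\min(\mu,(r_j+1)^2/\ell)$. We claim that
$$t_j\le\frac1\ell\sum_{k\text{ in block }j}\varphi(\xi_k)+\frac8{\sqrt\ell}+\frac{\ell^{3/2}}L .$$
If $E_j\ge\ell$, this follows from $\varphi(v)\ge\frac23v^2$ and $\mu\le\frac12$. If $E_j<\ell$, it follows from $|\varphi(v)-v^2|\le|v|^3/L$. So for large $\ell$, and then large $n$, the mean of the $t_j$ is at most $\mu-\varepsilon/2$.

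If $t_j<\mu$, the layers $\Pi-z_{j-1}-kL$, $1\le k\le\ell$, contain a path from $0$ of energy at most $\ell t_j$. This event depends only on the points within distance $\ell$ of the positions $z_{j-1}+kL$. For large $L$ these neighborhoods are disjoint and lie in $(z_{j-1}+L/2,\,z_j+L/4)$. The latter intervals are disjoint modulo $n$, because $z_0\le\dots\le z_N\le z_0+n+1$.

By independence, $J(\mu)=0$ and Jensen's inequality, each skeleton therefore occurs with probability at most
$$\exp\Bigl\{-\ell\sum_jJ(t_j)\Bigr\}\le\exp\{-N\ell J(\mu-\varepsilon/2)\}.$$
Since $J(\mu-\varepsilon/2)>0$, for large $\ell$ we get $P\{Q^*\le(\mu-\varepsilon)m\}\le(n+1)e^{-N}\to0$.

\emph{Upper bound.} Lemma \ref{L33}(ii) at $x=\mu$ gives $P\{T_\ell^\circ\le\mu\ell\}\ge e^{-C\log^2\ell}$. By Lemma \ref{L31}(iii),
$$ET_\ell^\circ\le\mu\ell+C\sqrt\ell\log\ell .$$
The event $\Pi=\emptyset$ contributes $o(1)$ to $EQ^*$, and we omit it from the expectations below. Let $v_k=kL+e_k$ be the first point of $\Pi$ in $[kL,\infty)$, so that $P\{e_k>s\}\le e^{-s}$. Let $Z_j$ be the minimum of $\sum\varphi(\xi_k)$ over nondecreasing chains of $\ell$ steps in $\Pi$ from $v_{(j-1)\ell}$ to $v_{j\ell}$. The $Z_j$ are identically distributed, and
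$$Q^*\le\sum_{j=1}^NZ_j+\sum_{N\ell<k\le m}\varphi(e_k-e_{k-1}).$$
The last sum has expectation at most $C\ell$. Also $Z_1\le\sum_{k=1}^\ell\varphi(e_k-e_{k-1})$, so $EZ_1^2$ is bounded in $n$.

On $[-L/2,L/2)$ we may identify the layers $\Pi-kL$, $0\le k\le\ell$, with the restrictions of the fixed processes $\Pi_k$. For large $n$ the minimizer of $T_\ell^\circ$, with its ends moved to $e_0$ and $e_\ell$, gives an admissible chain. Since $\varphi(v)\to v^2$ locally uniformly,
$$\limsup_nZ_1\le\bigl(\sqrt{T_\ell^\circ}+e_0+e_\ell\bigr)^2\quad\text{almost surely.}$$
Uniform integrability gives $\limsup_nEZ_1\le(\sqrt{ET_\ell^\circ}+C)^2$. Letting $\ell\to\infty$, we obtain $\limsup EQ^*/m\le\mu$. Together with the lower bound and $Q^*\ge0$, this proves that $Q^*/m\to\mu$ in probability.
\end{proof}

\section{Area of inscribed polygon and circumscribed polygon}

Let $D_2$ be the difference between $\frac m2\sin\frac{2\pi}m$ and the largest area of a convex $m$-gon with vertices among $U_1,\dots,U_n$. Consider also the circumscribed $m$-gons whose points of tangency are among $U_1,\dots,U_n$. Let $D_3$ be their least perimeter minus $2m\tan\frac\pi m$, and $D_4$ their least area minus $m\tan\frac\pi m$. Put
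$$\lambda_2=2\cos\frac\pi m,\qquad\lambda_3=\frac2{\cos^3\frac\pi m},\qquad\lambda_4=\frac1{\cos^3\frac\pi m}.$$

\begin{theorem}\label{th4}
Uniformly in $3\le m\le n^{1/3}$, with probability $1-O(1/n)$,
$$D_i=\lambda_iD\left(1+O\bigl(m^{3/2}n^{-1}\log n\bigr)\right),\qquad i=2,3,4 .$$
Under the additional assumption $m\le n^{1/3}$, Theorems \ref{th1}--\ref{th3} hold with $D_i/\lambda_i$ in place of $D$.
\end{theorem}

\begin{proof}
With probability $1-O(1/n)$ no spacing of the sample exceeds $2\log n$. The first points after the positions $kL$ then form a polygon with all $|\xi_k|\le2\log n$.

Polygons with an arc of length at least $n/2$ can be ignored. The circumscribed figure is then unbounded. The inscribed one has area at most $1$ if $m=3$ and at most $\pi/2$ if $m\ge4$, while the regular polygon has area $3\sqrt3/4$ or at least $2$, respectively.

For the other polygons the three functionals are the sums of $\frac12\sin2\tau_k$, $2\tan\tau_k$ and $\tan\tau_k$, where $\tau_k=\frac\pi m+\frac{\pi\xi_k}n<\frac\pi2$. Subtracting the linear terms, we write the deviation from the regular value as $\lambda_iA\sum\varphi_i(\xi_k)$. Here $\varphi_i$ is convex and nonnegative, and Taylor's formula gives
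$$\varphi_i(v)=v^2(1+O(|v|/L)),\qquad|v|\le L/4 .$$
The optimal polygon therefore has $\sum\varphi_i(\xi_k)=O(m\log^2n)$. As $\sqrt m\log n=o(L)$, convexity gives $\xi_k=O(\sqrt m\log n)$ for all $k$. Hence
$$D_i=\lambda_iAQ\bigl(1+O(\sqrt m\,L^{-1}\log n)\bigr).$$
By Lemma \ref{L21} the same holds for $D$, without the factor $\lambda_i$. This proves the first claim.

Raising to a power not exceeding $m$ turns the relative error into $O(m^{5/2}n^{-1}\log n)=o(1)$. When $\delta\to0$ this is also $O(\delta^2\log^2\frac1\delta)$: for $m=3$ we have $\delta^2=9/n$, while for $m\ge4$ we have $\delta^2\ge n^{-2/3}$ and $m=O(\log n)$. The second claim follows.
\end{proof}

\begin{rem}
Koroleva and Nikitin observed that their four limit constants agree in pairs as $m\to\infty$, and asked for a reason. By Theorem \ref{th4} the random variables themselves agree: $D_2/D_3\to1$ and $D/D_4\to1$ in probability when $m\to\infty$ and $m\le n^{1/3}$.
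\end{rem}

\section{Asymptotic behavior of the shape parameter}

By Theorem \ref{th1}, the scale in Theorem \ref{thA} ceases to be accurate enough at $m\sim\log n/\log\log n$. The shape parameter $(m-1)/2$ survives longer.

\begin{theorem}\label{th5}
Let $n\to\infty$, $3\le m\le n$ and $m/\log n\to\kappa\in[0,\infty]$. Then $\beta_{n,m}/(m-1)$ has a limit depending only on $\kappa$. It equals $1/2$ for $\kappa=0$, lies strictly between $0$ and $1/2$ for $0<\kappa<\infty$, and equals $0$ for $\kappa=\infty$.
\end{theorem}

\begin{proof}
By \eqref{par}, $x_{n,m}$ tends respectively to $0$, to the root of $J(x)=1/\kappa$, or to $\mu$. In view of Lemma \ref{L35} and $J'(\mu)=0$, it remains to show that $-xJ'(x)<1/2$ for each $x>0$.

For $\xi\in\mathbb R^\ell$, add to the layers the points of the path from $0$ with increments $\xi$. Let $\Theta(\xi)$ be the probability that this path is optimal. By Mecke's formula,
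$$P\{T_\ell\le q\}=\int_{|\xi|^2\le q}\Theta(\xi)\,d\xi .$$
For $\lambda>1$, $\Theta(\lambda\xi)$ is the probability that $\xi$ is optimal at intensity $\lambda$. Split the layers into independent parts of intensities $1$ and $\lambda-1$. The path must be optimal against the first part. The second part must avoid the intervals in which one vertex can be improved, whose total length is at least $Y(\xi)=\sum_{k<\ell}|\xi_k-\xi_{k+1}|$. Thus
$$\Theta(\lambda\xi)\le\Theta(\xi)e^{-(\lambda-1)Y(\xi)}.$$
The set $\{|\xi_1|\le\sqrt q,\ Y(\xi)\le\varepsilon\ell\}$ has volume $2\sqrt q\,(2\varepsilon\ell)^{\ell-1}/(\ell-1)!$. Consequently
$$P\{T_\ell\le\lambda^2q\}\le\lambda^\ell\left(e^{-(\lambda-1)\varepsilon\ell}P\{T_\ell\le q\}+\frac{2\sqrt q\,(2\varepsilon\ell)^{\ell-1}}{(\ell-1)!}\right).$$
Take $q=\ell x$, choose $\varepsilon>0$ with $2e\varepsilon<e^{-J(x)}$, and let $\ell\to\infty$. For $\lambda$ close to $1$ we get
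$$J(\lambda^2x)\ge J(x)-\log\lambda+(\lambda-1)\varepsilon .$$
Letting $\lambda\downarrow1$ gives $-xJ'(x)\le(1-\varepsilon)/2$.
\end{proof}

Some questions remain open. We have no closed formula for $J$ or $\mu$. When $\delta\to\infty$, the centering in Theorem \ref{th2} is a quantile, and we do not claim that it can be replaced by its first-order equivalent. Finally, for $m\ge(\log n)^{5/3}$ the limit distribution of $D$ is not determined here.

\begin{thebibliography}{99}

\bibitem{Alex} K. S. Alexander, Approximation of subadditive functions and convergence rates in limiting-shape results, \emph{Ann. Probab.} 25 (1997), 30--55.

\bibitem{BCK} Y. Bakhtin, E. Cator, K. Khanin, Space-time stationary solutions for the Burgers equation, \emph{J. Amer. Math. Soc.} 27 (2014), 193--238.

\bibitem{BHJ} A. D. Barbour, L. Holst, S. Janson, \emph{Poisson Approximation}, Oxford University Press, 1992.

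\bibitem{CFNY} F. Comets, R. Fukushima, S. Nakajima, N. Yoshida, Limiting results for the free energy of directed polymers in random environment with unbounded jumps, \emph{J. Stat. Phys.} 161 (2015), 577--597.

\bibitem{Hoe} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{Kes} H. Kesten, On the number of self-avoiding walks, \emph{J. Math. Phys.} 4 (1963), 960--969.

\bibitem{KN} E. V. Koroleva, Ya. Yu. Nikitin, $U$-max-statistics and limit theorems for perimeters and areas of random polygons, arXiv:1301.1360.

\bibitem{LM} W. Lao, M. Mayer, $U$-max-statistics, \emph{J. Multivariate Anal.} 99 (2008), 2039--2052.

\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{Nak} S. Nakajima, Concentration results for directed polymer with unbounded jumps, arXiv:1603.05032.

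\bibitem{NS} Ya. Yu. Nikitin, E. N. Simarova, Generalized limit theorems for $U$-max statistics, arXiv:2010.04460.

\bibitem{Ots} J. Otsuka, Limit distributions of the threshold radius for the maximum degree and the associated point configurations in random geometric graphs, arXiv:2604.24624.

\bibitem{SB} B. Silverman, T. Brown, Short distances, flat triangles and Poisson limits, \emph{J. Appl. Probab.} 15 (1978), 815--825.

\bibitem{S1} E. N. Simarova, Limit theorems for generalized perimeters of random inscribed polygons. I, II, \emph{Vestnik of Saint Petersburg University. Mathematics. Mechanics. Astronomy} 7 (2020), 678--687; 8 (2021), 101--110.

\bibitem{S2} E. Simarova, Extremal random beta polytopes, arXiv:2108.10951.

\end{thebibliography}

\end{document}
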